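# THE EXACT WORST-CASE RATIO OF STATIONARY POINTS IN EXPECTED RESIDUAL MINIMIZATION FOR STRONGLY MONOTONE STOCHASTIC MIXED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far a stationary value of the expected regularized gap function of a stochastic mixed variational inequality can lie above the optimal value. The random mapping is assumed to be smooth and square integrable, with a $\sigma$-strongly monotone mean and a linearization error of at most $\delta$ times the step length in mean square. For every regularization parameter $\alpha$, we determine the worst ratio of the two values exactly. For affine mappings it equals $1$ if $\alpha\le2\sigma$, equals $\alpha^2/(4\sigma-\alpha)^2$ if $2\sigma<\alpha<4\sigma$, and is infinite otherwise. For $\delta<2\sigma$, the smallest worst-case ratio is $((4\sigma^2+\delta^2)/(4\sigma^2-\delta^2))^2$, and $\alpha=\sigma$ attains it. For $\delta>2\sigma$, in dimension at least two and on a feasible set with interior points, every smooth residual depending only on the point and the value of the mapping has a spurious stationary point on some problem with a common solution.

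**Key words:** *stochastic mixed variational inequality problem, expected residual minimization, regularized gap function, stationary point, worst-case ratio.*

**Mathematics Subject Classification:** *90C15, 90C26, 90C33*

---

## 1 Introduction

Let $S$ be a nonempty closed convex set in $\mathbb R^n$, let $g$ be a proper lower semicontinuous convex function that is finite on $S$, and let $f:\mathbb R^n\times\Xi\to\mathbb R^n$ depend on a random vector $\xi\in\Xi$. The stochastic mixed variational inequality problem (SMVIP) asks for $x\in S$ with

$$\langle f(x,\xi),y-x\rangle+g(y)-g(x)\ge0,\quad\forall y\in S,\ \text{a.e. }\xi\in\Xi.\tag{1.1}$$

One vector seldom suits all scenarios. Following Chen and Fukushima [4] and Luo and Lin [11], Chen, Lin and Yang [3] therefore replaced (1.1) by the expected residual minimization (ERM) problem

$$\min_{x\in S}\ \theta(x):=E[r_\alpha(x,\xi)],\tag{1.2}$$

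where $\alpha>0$ and

$$r_\alpha(x,\xi):=\max_{y\in S}\Big\{\langle f(x,\xi),x-y\rangle+g(x)-g(y)-\frac\alpha2\|x-y\|^2\Big\}.$$

The robustness estimate that motivates this model [3, Remark 2.7] concerns global minimizers. Since $\theta$ is generally nonconvex, what one computes is a stationary point, and much of [3] is devoted to approximating such points. This raises the question studied here: *by what factor can the expected residual at a stationary point exceed the optimal value?*

For one scenario with $g=0$ and a positive definite Jacobian, Fukushima [8] showed that every stationary point is a solution. Averaging destroys this property. Take $g=0$, $\alpha=10$,

$$S=\{x\in\mathbb R^2:|x_1|+2|x_2|\le2\},\qquad f(x,\xi)=(x_1+14,\ x_2+24\xi),$$

with $\xi=\pm1$ equally likely. The vertex $(-2,0)$ solves (1.1). At the opposite vertex $(2,0)$ the inner maximizer is $y=(0,-\xi)$, which gives $\theta=31$ and $\nabla\theta=(-2,0)$. So $(2,0)$ is a spurious strict local minimizer.

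The earlier guarantees for ERM that we know of rest on convexity. Agdeppa, Yamashita and Fukushima [1] proved that $\theta$ is convex if $g=0$, the mappings are affine and uniformly $\sigma$-strongly monotone, and $\alpha\le2\sigma$. The mixed version is [3, Theorem 3.5], where the condition on $\alpha$ must be read as a condition on $1/\alpha$. Convex formulations were also obtained for another residual under a condition on the mean matrix [6], for two-stage problems [5], and for distributionally robust problems [10]. Recent work on stationary points of the regularized gap function [15, 17] treats the gap function of a single mapping, such as the mean mapping. When $S=\mathbb R^n$ and $g=0$, problem (1.2) is a nonlinear least squares problem. There Chavent's deflection condition [2] excludes spurious stationary points if the optimal residual is small enough.

We require neither convexity of $\theta$ nor a small residual. Let $\sigma$ be the strong monotonicity modulus of the mean mapping, and let $\delta$ measure the nonlinearity of $f$, as in (A1)–(A3) below. Denote by $C(\alpha,\sigma,\delta)$ the least $C\ge1$ such that $\theta(x)\le C\inf_S\theta$ for all stationary points $x$ of all such problems, with $C=\infty$ if no constant works. We show that $1/C$ is the value of an explicit program in three real variables. This has the following consequences.

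- The ratio is finite if and only if
$$\delta<2\sigma\quad\text{and}\quad\sigma-\sqrt{\sigma^2-\delta^2/4}<\alpha<2\sigma+2\sqrt{\sigma^2-\delta^2/4}.\tag{1.3}$$
- For affine mappings, $C(\alpha,\sigma,0)=1$ if $\alpha\le2\sigma$, and
$$C(\alpha,\sigma,0)=\Big(\frac{\alpha}{4\sigma-\alpha}\Big)^2\quad\text{if }2\sigma\le\alpha<4\sigma.\tag{1.4}$$
- For $\delta<2\sigma$,
$$\min_{\alpha>0}C(\alpha,\sigma,\delta)=C(\sigma,\sigma,\delta)=\Big(\frac{4\sigma^2+\delta^2}{4\sigma^2-\delta^2}\Big)^2,\tag{1.5}$$
and $\alpha=\sigma$ is the only parameter that is optimal for all these $\delta$.

Thus decreasing $\alpha$, which is the known remedy in the affine case, eventually removes every guarantee once $\delta>0$. The worst ratio is approached by local minimizers of problems with three variables and two scenarios. It is approached even without constraints, by a smooth mixed term $g$ alone. We also prove that no other smooth residual built from $x$ and $f(x,\xi)$ can move the threshold $\delta=2\sigma$, when $n\ge2$ and $S$ has interior points.

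Our upper bound comes from an inequality of the kind used in Roughgarden's smoothness arguments [13]; see also [9, 16]. The matching examples are found by duality, in the spirit of performance estimation [7]. To our knowledge, the inequality for $\theta$ and the resulting constants are new.

Section 2 proves the upper bound and evaluates it. Section 3 shows that it is sharp. Section 4 deals with general residual functions.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, $J(x,\xi)$ is the Jacobian of $f(\cdot,\xi)$ at $x$, and $t_+:=\max\{t,0\}$. We write $\mathcal P(\sigma,\delta)$ for the class of problems, of any dimension, that satisfy the following assumptions with $\sigma>0$ and $\delta\ge0$.

**Assumption 1.1** (A1)**.** The mapping $f$ is measurable in $\xi$ and continuously differentiable in $x$. For $x\in S$ we have $E\|f(x,\xi)\|^2<\infty$ and $\|J(x,\xi)\|\le\kappa(\xi)$, where $E[\kappa(\xi)^2]<\infty$.

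**Assumption 1.2** (A2)**.** $E\langle f(x,\xi)-f(z,\xi),x-z\rangle\ge\sigma\|x-z\|^2$ for all $x,z\in S$.

**Assumption 1.3** (A3)**.** $E\|f(z,\xi)-f(x,\xi)-J(x,\xi)(z-x)\|^2\le\delta^2\|z-x\|^2$ for all $x,z\in S$.

Individual scenarios need not be monotone, and $g$ need not be smooth. Affine mappings satisfy (A3) with $\delta=0$, however ill-conditioned they are.

## 2 An Upper Bound for Stationary Points

As in [3], put

$$p_g^\alpha(v):=\arg\min_{y\in S}\Big\{g(y)+\frac\alpha2\|y-v\|^2\Big\},\qquad h_\alpha(x,\xi):=x-p_g^\alpha\big(x-\alpha^{-1}f(x,\xi)\big).$$

The maximum defining $r_\alpha(x,\xi)$ is attained at $x-h_\alpha(x,\xi)$. For $x,z\in S$, define

$$G(x,\xi):=f(x,\xi)+\big(J(x,\xi)^T-\alpha I\big)h_\alpha(x,\xi),$$

$$D(x,z):=\langle E[G(x,\xi)],z-x\rangle+g(z)-g(x).$$

**Lemma 2.1.** *Under (A1), $\theta$ is finite on $S$, and its directional derivative satisfies*

$$\theta'(x;z-x)=\lim_{t\downarrow0}t^{-1}D(x,x+t(z-x))\le D(x,z),\quad\forall x,z\in S.$$

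*Proof.* Let $e(v)$ be the optimal value of the problem defining $p_g^\alpha(v)$. By Moreau's theorem [12, Section 31], $p_g^\alpha$ is nonexpansive and $\nabla e(v)=\alpha(v-p_g^\alpha(v))$. Completing the square gives

$$r_\alpha(x,\xi)-g(x)=\frac1{2\alpha}\|f(x,\xi)\|^2-e\big(x-\alpha^{-1}f(x,\xi)\big).$$

The right-hand side is integrable, because $e$ grows at most quadratically. Its gradient in $x$ is $G(x,\xi)$. Since $\|h_\alpha(x,\xi)\|\le\|x-p_g^\alpha(x)\|+\alpha^{-1}\|f(x,\xi)\|$, this gradient has an integrable bound on each segment in $S$. The conclusion follows from dominated convergence and the convexity of $g$. □

**Definition 2.2.** A point $x\in S$ is *stationary* for (1.2) if $\theta'(x;z-x)\ge0$ for all $z\in S$, or equivalently, if $D(x,z)\ge0$ for all $z\in S$.

Local minimizers are stationary, and so are the KKT points considered in [3].

Throughout, we put $\tau:=2\sigma/\alpha$, $\eta:=\delta/\alpha$ and $T:=\{(s,u):0\le s\le u\le1\}$. Dividing $f$, $g$ and $\alpha$ by $\alpha$ divides $\theta$ and $D$ by $\alpha$ and leaves $\tau,\eta$ unchanged. We may therefore assume $\alpha=1$ in proofs.

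**Definition 2.3.** A triple $(\lambda,s,u)$ is *admissible* if $(s,u)\in T$, $u\le\tau$, $0\le\lambda\le2s-u$, and

$$(2s-s^2-\lambda)\,u(\tau-u)\ge u^2(1-s)^2+\eta^2s^2.\tag{2.1}$$

The largest $\lambda$ occurring in an admissible triple is denoted by $\Lambda=\Lambda(\alpha,\sigma,\delta)$.

The admissible triples form a compact set containing $(0,0,0)$, so $\Lambda\in[0,1]$ is well defined.

**Theorem 2.4.** *Let (A1)–(A3) hold and let $(\lambda,s,u)$ be admissible. Then*

$$\theta(z)\ge\lambda\,\theta(x)+s\,D(x,z),\quad\forall x,z\in S.\tag{2.2}$$

*In particular, every stationary point $x$ satisfies $\Lambda\,\theta(x)\le\inf_S\theta$.*

*Proof.* Let $\alpha=1$. Fix $\xi$ and write

$$d=x-z,\quad h=h_1(x,\xi),\quad y=x-h,\quad a=f(x,\xi)-f(z,\xi),\quad b=J(x,\xi)d.$$

The function $\phi(v):=\langle f(x,\xi),v-x\rangle+g(v)-g(x)$ is convex, and $y$ minimizes $\phi+\frac12\|\cdot-x\|^2$ on $S$. Hence $\phi(v)-\phi(y)-\langle h,v-y\rangle\ge0$ for $v\in S$. Let $p\ge0$ and $q\ge0$ be the values of this expression at $v=x$ and $v=z$. Since $\phi(x)=0$, we have

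$$\phi(y)=-p-\|h\|^2,\qquad\phi(z)=q-p-\langle h,d\rangle.$$

Consequently,

$$r_1(x,\xi)=p+\tfrac12\|h\|^2,\qquad\langle G(x,\xi),z-x\rangle+g(z)-g(x)=q-p-\langle b,h\rangle.\tag{2.3}$$

Put $k=ud-sh$. The point $z+k=(1-u)z+(u-s)x+sy$ lies in $S$. Using it in the definition of $r_1(z,\xi)$, we obtain

$$\begin{aligned}r_1(z,\xi)&\ge\phi(z)-\phi(z+k)+\langle a,k\rangle-\tfrac12\|k\|^2\\&\ge u\phi(z)-s\phi(y)+\langle a,k\rangle-\tfrac12\|k\|^2=\Phi(s,u),\end{aligned}$$

where

$$\Phi(s,u):=u(q-p)+sp+\langle a-h,ud-sh\rangle-\tfrac12\|ud-sh\|^2.\tag{2.4}$$

Set $c:=2s-s^2-\lambda$ and $w:=u(1-s)d+s(a-b)$. Expanding the square gives the identity

$$\begin{aligned}&\Phi(s,u)-s\big(q-p-\langle b,h\rangle\big)-\lambda\big(p+\tfrac12\|h\|^2\big)\\&\quad=(u-s)q+(2s-u-\lambda)p+u\langle a,d\rangle-\tfrac{u^2}2\|d\|^2-\langle w,h\rangle+\tfrac c2\|h\|^2.\end{aligned}\tag{2.5}$$

By (2.3), it suffices to show that the right-hand side has nonnegative expectation. Its first two terms are nonnegative.

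By (A2), $E\langle a,d\rangle\ge\sigma\|d\|^2$. Applying (A2) to $x$ and $x-td$ and letting $t\downarrow0$ gives $E\langle b,d\rangle\ge\sigma\|d\|^2$ as well. With $\varepsilon:=E\langle a-b,d\rangle$, it follows that $E\langle a,d\rangle\ge\sigma\|d\|^2+\varepsilon_+$. Therefore

$$E\big[u\langle a,d\rangle-\tfrac{u^2}2\|d\|^2\big]\ge M:=\tfrac12u(\tau-u)\|d\|^2+u\varepsilon_+\ge0.$$

Since $\lambda\le2s-u\le s$, we have $c\ge s(1-s)\ge0$. Thus (A3) and (2.1) yield

$$E\|w\|^2\le\big(u^2(1-s)^2+\eta^2s^2\big)\|d\|^2+2us(1-s)\varepsilon_+\le2cM.$$

If $c>0$, the last two terms of (2.5) sum to at least $-\|w\|^2/(2c)$, whose expectation is at least $-M$. If $c=0$, then $w=0$ almost surely and these terms vanish. This proves (2.2). □

We next evaluate $\Lambda$. Put

$$\gamma:=\frac{\delta}{2\sigma},\qquad\Delta:=\sigma^2-\frac{\delta^2}4-\operatorname{dist}\big(\sigma,[\alpha/2,\alpha]\big)^2.$$

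Condition (1.3) is equivalent to $\Delta>0$.

**Proposition 2.5.**

(i) *$\Lambda>0$ if and only if $\Delta>0$.*

(ii) *If $0<\gamma<1$, then $\Lambda\le\big(\frac{1-\gamma^2}{1+\gamma^2}\big)^2$, with equality if and only if*

$$\sigma\frac{(1+\gamma^2)^2}{1+3\gamma^2}\le\alpha\le\sigma(1+\gamma^2).\tag{2.6}$$

(iii) *If $\Delta>0$ and $\alpha\ge\sigma(1+\gamma^2)$, then*

$$\Lambda=\alpha^{-2}\Big(2\sigma-\sqrt{(\alpha-2\sigma)^2+\delta^2}\Big)^2.$$

(iv) *If $\delta=0$ and $\alpha\le2\sigma$, then $\Lambda=1$.*

*Proof.* Suppose $(s,u)\in T$ and $0<\lambda\le2s-u$. Put $\ell=\sqrt\lambda$ and $\beta=s/u\in(\frac12,1]$. After division by $u^2$, condition (2.1) becomes

$$Q(\beta)+\frac\tau u(s-\ell)^2\le0,\qquad Q(\beta):=1-\ell^2-2\tau(1-\ell)\beta+\eta^2\beta^2.\tag{2.7}$$

Every admissible triple with $\lambda>0$ satisfies

$$1+\ell-2\tau\beta+\eta^2\beta^2\le0.\tag{2.8}$$

For $\ell<1$, this follows on dividing $Q(\beta)\le0$ by $1-\ell$. For $\ell=1$, admissibility forces $s=u=1$, $\eta=0$ and $\tau\ge1$, so (2.8) holds again.

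(i) With $m=\alpha/(2\beta)\in[\alpha/2,\alpha)$, we have

$$1-2\tau\beta+\eta^2\beta^2=m^{-2}\big((m-\sigma)^2-\sigma^2+\delta^2/4\big).$$

If $\Lambda>0$, this is negative for some $\beta$ by (2.8), and so $\Delta>0$. Conversely, if $\Delta>0$, it is negative for some $\beta\in(\frac12,1]$. By (2.7), the triple $(\ell^2,\ell,\ell/\beta)$ is then admissible for small $\ell>0$.

(ii) Here $\eta>0$, so $\ell<1$. Since $Q(\beta)\le0$, the discriminant of $Q$ is nonnegative. This means $1-\ell\ge\gamma^2(1+\ell)$, that is,

$$\ell\le\ell_*:=\frac{1-\gamma^2}{1+\gamma^2}.$$

For $\ell=\ell_*$, condition (2.7) holds exactly when $s=\ell_*$ and $\beta$ equals the double root

$$\beta_*=\frac{\tau(1-\ell_*)}{\eta^2}=\frac{\alpha}{\sigma(1+\gamma^2)}.$$

Then $u=\ell_*/\beta_*=\tau(1-\gamma^2)/2\le\tau$. The remaining constraints are $\ell_*\le u\le2\ell_*-\ell_*^2$, which also imply $u\le1$. They are equivalent to (2.6).

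(iii) Take an admissible triple with $\lambda>0$. We have $\tau(1-\ell)\ge\eta^2$. This is trivial if $\eta=0$, and otherwise it follows from $\ell\le\ell_*$ and $\beta_*\ge1$. Hence $Q$ is nonincreasing on $[0,1]$, and

$$0\ge Q(1)=(1-\tau)^2+\eta^2-(\tau-\ell)^2.$$

By (2.8), $2\ell\le1+\ell\le2\tau$. It follows that $\ell\le\ell_0:=\tau-\sqrt{(1-\tau)^2+\eta^2}$. Conversely, $0<\ell_0\le\min\{1,\tau\}$, and $(\ell_0^2,\ell_0,\ell_0)$ is admissible by (2.7).

(iv) The triple $(1,1,1)$ is admissible. □

The interval (2.6) always contains $\sigma$, and it shrinks to $\{\sigma\}$ as $\gamma\downarrow0$.

The first part of the next corollary extends the robustness estimate of [3, Remark 2.7] to all stationary points. The second combines (2.2) with the standard analysis of the projected stochastic gradient method, as was done for submodular functions in [9].

**Corollary 2.6.** *Let (A1)–(A3) and (1.3) hold.*

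(i) *Suppose that $\alpha<2\sigma$ and that each $f(\cdot,\xi)$ is $\sigma$-strongly monotone on $S$. Let $x_\xi$ solve the problem of scenario $\xi$. Then every stationary point $x$ satisfies*

$$E\|x-x_\xi\|^2\le\frac{\inf_S\theta}{\Lambda\,(\sigma-\alpha/2)}.$$

(ii) *Suppose that $S$ has finite diameter $d_S$, that $g'$ is a Borel selection of $\partial g$ on $S$, and that $E\|G(x,\xi)+g'(x)\|^2\le K^2$ on $S$ with $K>0$. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, let $x^1\in S$, and let $x^{j+1}$ be the projection onto $S$ of $x^j-\rho v^j$, where $v^j=G(x^j,\xi^j)+g'(x^j)$ and $\rho=d_S/(K\sqrt N)$. Then*

$$\frac1N\sum_{j=1}^NE[\theta(x^j)]\le\frac1\Lambda\Big(\inf_S\theta+\frac{d_SK}{\sqrt N}\Big).$$

*Proof.* (i) Choosing $y=x_\xi$ gives $r_\alpha(x,\xi)\ge(\sigma-\alpha/2)\|x-x_\xi\|^2$, as in [3]. Now apply Theorem 2.4.

(ii) For $z\in S$, we have $\|x^{j+1}-z\|^2\le\|x^j-z\|^2-2\rho\langle v^j,x^j-z\rangle+\rho^2\|v^j\|^2$. Summing gives $\frac1N\sum_jE\langle v^j,x^j-z\rangle\le d_SK/\sqrt N$. Since $-E[D(x^j,z)]\le E\langle v^j,x^j-z\rangle$ and $0\le s\le1$, the claim follows from (2.2). □

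**Remark 2.7.** Suppose that $g-\frac\nu2\|\cdot\|^2$ is convex for some $\nu>0$. Replacing $(f,g,\alpha)$ by $(f+\nu I,\ g-\frac\nu2\|\cdot\|^2,\ \alpha+\nu)$ does not change the gap function. Theorem 2.4 therefore holds with $\Lambda(\alpha+\nu,\sigma+\nu,\delta)$, and $\sigma=0$ is then allowed. For example, affine mappings with a merely monotone mean have a finite ratio whenever $\alpha<3\nu$.

## 3 Sharpness of the Bound

Our examples belong to a much smaller class than $\mathcal P(\sigma,\delta)$. Let $\mathcal P_0(\sigma,\delta)$ consist of the problems with finitely many scenarios in which every $f(\cdot,\xi)$ is $C^\infty$, Lipschitz continuous and $\sigma$-strongly monotone on $\mathbb R^n$, and

$$\|J(v,\xi)-J(v',\xi)\|\le\delta,\quad\forall v,v'\in\mathbb R^n.$$

Integration along segments shows that $\mathcal P_0(\sigma,\delta)\subseteq\mathcal P(\sigma,\delta)$. We call a pair of matrices $(A,B)$ *compatible* if the symmetric parts of $A-\sigma I$ and $B-\sigma I$ are positive definite, and either $\|A-B\|<\delta$ or $A=B$.

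**Lemma 3.1.** *Let $(A,B)$ be compatible, $x\ne z$ and $w\in\mathbb R^n$. There is a mapping $f$, with the properties required of a scenario in $\mathcal P_0(\sigma,\delta)$, such that*

$$f(x)=w,\qquad f(x)-f(z)=A(x-z),\qquad J(x)=B.$$

*If $\|A\|,\|B\|<L$, then $f$ can be chosen $L$-Lipschitz.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\varepsilon>0$, put $f(x)=w$ and

$$f(v)=w+A(v-x)+\chi\Big(\varepsilon\log\frac{\|v-x\|}{\|z-x\|}\Big)(B-A)(v-x),\quad v\ne x.$$

This mapping is affine with matrix $B$ near $x$, and it has the required value at $z$. Each of its Jacobians lies within $\varepsilon\|\chi'\|_\infty\|B-A\|$ of the segment $[A,B]$. All the claims follow for small $\varepsilon$. □

The next lemma shows that the quantities in the proof of Theorem 2.4 can be realized. The scenarios must share one feasible set, and $x$ must be stationary in all directions. We achieve this by giving each scenario its own face of a tetrahedron.

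**Lemma 3.2.** *Let $\alpha=1$. In $\mathbb R^2$, let $d=(1,0)$, $a=(\sigma',a_2)$, $b=(\sigma',b_2)$ and $h=(h_1,h_2)$, where $\sigma'>\sigma$, $h_2\ne0$, and either $|a_2-b_2|<\delta$ or $a=b$. Let $p,q\ge0$ satisfy $q-p>\langle b,h\rangle$, and define $\Phi$ by (2.4).*

*Then there is a problem in $\mathcal P_0(\sigma,\delta)$ with two equally likely scenarios, $g=0$ and a tetrahedron $S\subset\mathbb R^3$, together with vertices $x,z$, such that $x$ is a strict local minimizer of (1.2) and*

$$\theta(x)=p+\tfrac12\|h\|^2,\qquad\theta(z)=\max_T\Phi.$$

*If $\|a\|,\|b\|<L$, both mappings can be chosen $L$-Lipschitz.*

*Proof.* Let $e_0,e_1,e_2$ be an orthonormal basis. For $i=1,2$, put

$$z=0,\quad x=e_0,\quad h^i=h_1e_0+h_2e_i,\quad y^i=x-h^i,\quad S=\operatorname{conv}\{z,x,y^1,y^2\}.$$

With $W_i=e_ie_0^T-e_0e_i^T$, let $A_i=\sigma'I+a_2W_i$ and $B_i=\sigma'I+b_2W_i$. These pairs are compatible, and $\|A_i\|=\|a\|$, $\|B_i\|=\|b\|$.

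Write $j=3-i$. The four vertices are affinely independent. So, for any $K$, there is $w^i$ such that $\phi_i(v):=\langle w^i,v-x\rangle$ satisfies

$$\phi_i(z)=q-p-h_1,\qquad\phi_i(y^i)=-p-\|h\|^2,\qquad\phi_i(y^j)=K.$$

Let $f(\cdot,i)$ be given by Lemma 3.1 for $(A_i,B_i)$ and $w^i$. We take $K$ large, and write $O(1)$ for quantities bounded independently of $K$.

The affine function $v\mapsto\langle w^i-h^i,v-y^i\rangle$ takes the values $0$, $p$, $q$, $K+O(1)$ at $y^i$, $x$, $z$, $y^j$. It is therefore nonnegative on $S$, so $y^i$ is the projection of $x-w^i$ onto $S$. This gives $r_1(x,i)=p+\frac12\|h\|^2$ and $G(x,i)=w^i+(B_i^T-I)h^i$. Hence

$$\langle\nabla\theta(x),z-x\rangle=q-p-\langle b,h\rangle>0,\qquad\langle\nabla\theta(x),y^i-x\rangle=\tfrac K2+O(1)>0.$$

The derivative of $\theta$ is positive along all three edges at $x$. Thus $x$ is a strict local minimizer.

Finally, $r_1(z,i)$ is the maximum over $v\in S$ of

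$$\phi_i(z)-\phi_i(v)+\langle A_ie_0,v\rangle-\tfrac12\|v\|^2.$$

The derivative of this function in the direction $x-y^j$ is $K+O(1)>0$, uniformly on $S$. A maximizer therefore has no barycentric weight on $y^j$. It has the form $v=ue_0-sh^i$ with $(s,u)\in T$, and at such a point the function equals $\Phi(s,u)$. □

The constraints can be exchanged for a smooth mixed term.

**Lemma 3.3.** *Keep the mappings and the points $x,z$ of Lemma 3.2. There are convex, Lipschitz continuous $C^\infty$ functions $g_k$ such that the ERM objectives $\theta_k$ of the problems with feasible set $\mathbb R^3$ and mixed term $g_k$ have, for large $k$, local minimizers $x^k$ with*

$$\theta_k(x^k)\to\theta(x),\qquad\theta_k(z)\to\theta(z).$$

*Proof.* Write the tetrahedron as $S=\{v:l_i(v)\le0,\ i=1,\dots,4\}$ with affine $l_i$. Let $\omega\ge0$ be a convex, Lipschitz continuous $C^\infty$ function that vanishes exactly on $(-\infty,0]$. Put $g_k=k\sum_i\omega\circ l_i$.

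The continuous functions $\psi_k:=\theta_k-g_k$ are averages of penalized maxima of strongly concave quadratics. They decrease pointwise to the continuous function

$$\psi(v)=\frac12\sum_{i=1}^2\max_{y\in S}\big\{\langle f(v,i),v-y\rangle-\tfrac12\|v-y\|^2\big\},$$

which equals $\theta$ on $S$. In particular, $\theta_k(z)\to\theta(z)$.

Let $U$ be a closed ball about $x$ such that $x$ is the only minimizer of $\theta$ on $U\cap S$. Let $x^k$ minimize $\theta_k$ on $U$. Then

$$g_k(x^k)+\psi(x^k)\le\theta_k(x^k)\le\psi_k(x)\to\theta(x).$$

So every accumulation point of $\{x^k\}$ lies in $U\cap S$ and has value at most $\theta(x)$. It follows that $x^k\to x$ and $\theta_k(x^k)\to\theta(x)$. For large $k$, the point $x^k$ is interior to $U$ and is a local minimizer. □

We can now prove the main result. Together with Proposition 2.5, it gives (1.3)–(1.5).

**Theorem 3.4.** *For all $\alpha,\sigma>0$ and $\delta\ge0$,*

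$$C(\alpha,\sigma,\delta)=1/\Lambda(\alpha,\sigma,\delta).$$

*Moreover, if $\Lambda<\lambda<1$, some problem in $\mathcal P_0(\sigma,\delta)$ with $n=3$ and two scenarios has a local minimizer $x$ with $\inf_S\theta<\lambda\,\theta(x)$. One may require either that $g=0$ and $S$ is a tetrahedron, or that $S=\mathbb R^3$ and $g$ is $C^\infty$ and Lipschitz continuous.*

*Proof.* By Theorem 2.4, only the second assertion needs proof. Let $\alpha=1$. On the product of $T$ and the convex set

$$Y:=\{(p,q,h_1,h_2,H):p,q,h_2>0,\ H\ge h_1^2+h_2^2\},$$

consider the function

$$\Psi:=(u-s)q+(2s-u-\lambda)p+\tfrac12u(\tau-u)-u(1-s)h_1-s\eta h_2+\tfrac12(2s-s^2-\lambda)H.$$

It is affine on $Y$. Its quadratic part in $(s,u)$ is $-\frac12(u^2-2h_1us+Hs^2)$, so it is concave on $T$.

We claim that $\inf_Y\Psi<0$ for each $(s,u)\in T$. If $\lambda>2s-u$, let $p\to\infty$. Otherwise $u\ge s\ge\lambda>0$, so that $c=2s-s^2-\lambda\ge\lambda(1-\lambda)>0$, and

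$$\inf_Y\Psi=\frac12\Big(u(\tau-u)-\frac{u^2(1-s)^2+\eta^2s^2}c\Big).$$

If this number were nonnegative, we would have $u\le\tau$ and (2.1). Then $(\lambda,s,u)$ would be admissible, contrary to $\lambda>\Lambda$. This proves the claim.

The function $\inf_Y\Psi$ is upper semicontinuous on the compact set $T$, so its maximum is negative. Sion's theorem [14] allows supremum and infimum to be interchanged for a continuous concave–convex function on a product of convex sets, one of which is compact. Hence some point of $Y$ satisfies $\max_T\Psi<0$. Increasing $h_2$ does not increase $\Psi$, so we may assume that $H=\|h\|^2$, where $h=(h_1,h_2)$.

For small $\varepsilon>0$, put $\sigma'=\sigma+\varepsilon$. Since $h_2>0$, we can choose $b=(\sigma',b_2)$ with $q-p-\langle b,h\rangle=\varepsilon$. Put $a=(\sigma',\ b_2+(1-\varepsilon)\eta)$ and $d=(1,0)$. Identity (2.5) gives

$$\Phi(s,u)-\lambda\big(p+\tfrac12\|h\|^2\big)=\Psi+\varepsilon(s+u+s\eta h_2),$$

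which is negative on $T$ when $\varepsilon$ is small. Lemma 3.2 now provides a problem on a tetrahedron with $\theta(z)<\lambda\,\theta(x)$. Lemma 3.3 provides one on $\mathbb R^3$. □

Beyond the boundary of the region (1.3), even the existence of a common solution does not help.

**Theorem 3.5.** *There are problems in $\mathcal P_0(\sigma,\delta)$ with $n=3$, $g=0$ and two scenarios, having a strict local minimizer $x$ with $\theta(x)>0$, such that:*

(i) *if $\Delta<0$, problem (1.1) has a solution;*

(ii) *if $\Delta=0$ and $\delta>0$, the quotient $\inf_S\theta/\theta(x)$ is as small as we please.*

*When $\delta>0$, the mappings can be chosen Lipschitz continuous with constant $\sqrt{\sigma^2+\delta^2/4}$.*

*Proof.* Let $\alpha=1$. Take $\varepsilon=0$ in case (i) and any $\varepsilon>0$ in case (ii).

Suppose first that $\delta>0$. Choose $t\in(0,\delta/2)$ close to $\delta/2$, and then $\sigma'>\sigma$ close to $\sigma$, so that

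$$\sigma'^2+t^2<\sigma^2+\delta^2/4,\qquad\Delta':=\sigma'^2-t^2-(m-\sigma')^2<\varepsilon,$$

where $m$ is the projection of $\sigma'$ onto $[\frac12,1]$. Put $d=(1,0)$, $a=(\sigma',t)$, $b=(\sigma',-t)$, $h=(m,t)$, and

$$N:=\langle h-a,d-h\rangle,\qquad\mu:=\min\{N,\ m-\sigma'\}.$$

By the projection property, $N=(m-\sigma')(1-m)\ge0$ and $(m-\sigma')(1-2m)\ge0$. These two inequalities give $m(m-\sigma')\le\mu$. Since $\langle b,h\rangle=m(m-\sigma')+\Delta'$, we obtain

$$N\ge0,\qquad\langle b,h\rangle<\mu+\varepsilon.\tag{3.1}$$

If $\delta=0$, use the same definitions with $t=0$, choosing $\sigma'>\sigma$ so that $\Delta'<0$. Then $m>2\sigma'$, so $m=\frac12$ and $N>0$. Both inequalities in (3.1) are now strict. We may therefore replace the second coordinate of $h$ by a small positive number and recompute $N$ and $\mu$, preserving (3.1).

In either case, Lemma 3.2 applies with $p=N-\mu$ and $q=N+\varepsilon$. The function $\Phi$ is bounded above by its linear part. At the vertices $(s,u)=(0,0),(0,1),(1,1)$ of $T$, this linear part equals $0$, $\mu+\varepsilon+\sigma'-m$ and $\varepsilon$, respectively. Hence $\theta(z)\le\varepsilon$, whereas $\theta(x)\ge m^2/2\ge\frac18$. When $\varepsilon=0$, the point $z$ solves (1.1). □

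This also settles when a finite ratio follows from a Lipschitz constant alone.

**Corollary 3.6.** *Let $L>\sigma$. Consider the problems satisfying (A1), (A2) and*

$$E\|f(x,\xi)-f(z,\xi)\|^2\le L^2\|x-z\|^2,\quad\forall x,z\in S.$$

*Their stationary values are bounded by a fixed multiple of the optimal value if and only if*

$$L<\sqrt2\,\sigma\quad\text{and}\quad\sigma-\sqrt{2\sigma^2-L^2}<\alpha<2\sigma+2\sqrt{2\sigma^2-L^2}.$$

*If $L<\sqrt2\,\sigma$ and $\alpha=\sigma$, the multiple $L^4/(2\sigma^2-L^2)^2$ suffices.*

*Proof.* With $a,b,d$ as in the proof of Theorem 2.4, the assumptions give $E\|a-\sigma d\|^2\le(L^2-\sigma^2)\|d\|^2$. By passing to the limit, the same bound holds for $b$. So (A3) holds with $\delta=2\sqrt{L^2-\sigma^2}$. For this $\delta$, the stated condition is (1.3). Sufficiency and the last claim follow from Theorem 2.4 and Proposition 2.5. Necessity follows from Theorem 3.5. □

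## 4 Stationary Points of Other Residual Functions

By (1.3), no choice of $\alpha$ gives a finite ratio when $\delta\ge2\sigma$. One might hope to do better with another residual. We show that this is impossible for $\delta>2\sigma$, already when $g=0$. In that case an interior point $x$ of $S$ solves a scenario exactly when $f(x,\xi)=0$, which suggests the following definition.

**Definition 4.1.** A function $\mathcal R:S\times\mathbb R^n\to[0,\infty]$ is a *smooth residual* if there are an open ball $U\subseteq S$ and an open ball $V$ centered at $0$ with the following properties. On $U\times V$, the function $\mathcal R(x,w)$ is finite and continuous, vanishes exactly when $w=0$, and is continuously differentiable where $w\ne0$.

When $S$ has interior points, this covers the regularized gap function, the D-gap function and all positive powers of the natural residual. It also covers the Fischer–Burmeister merit function on the orthant. No convexity or invariance of $\mathcal R$ is assumed.

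**Theorem 4.2.** *Let $n\ge2$, $g=0$ and $\delta>2\sigma$, and let $\mathcal R$ be a smooth residual. There is a problem in $\mathcal P_0(\sigma,\delta)$ on $S$, with at most $n+1$ scenarios, such that (1.1) has a solution while $E[\mathcal R(\cdot,f(\cdot,\xi))]$ has positive value and zero gradient at some point of $U$.*

*Proof.* Choose a closed ball $U_0\subset U$ with center $x^0$, and $\rho>0$ such that $\|w\|\le2\rho$ implies $w\in V$. Put

$$c_0:=\min\{\mathcal R(x,w):x\in U_0,\ \rho\le\|w\|\le2\rho\}>0.$$

Choose $\varepsilon\in(0,\rho/(2\sigma)]$ such that $x-d\in U$ and $\mathcal R(x,2\sigma d)<c_0$ for all $(x,d)$ in

$$X:=U_0\times\{d:0<\|d\|\le\varepsilon\}.$$

The set $X$ is connected because $n\ge2$. For $(x,d)\in X$, define

$$\Gamma(x,d):=\{\nabla_x\mathcal R(x,Ad)+B^T\nabla_w\mathcal R(x,Ad):(A,B)\text{ compatible},\ Ad\in V\}.$$

This set is nonempty, as one may take $A=B=2\sigma I$.

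Suppose that $0\in\operatorname{conv}\Gamma(x,d)$ for some $(x,d)\in X$. By Carathéodory's theorem, $0$ is a convex combination of at most $n+1$ elements, which come from pairs $(A_i,B_i)$. Apply Lemma 3.1 with $z=x-d$ and $w=A_id$, and use the coefficients of the combination as probabilities. All the resulting mappings vanish at $z$. The expected residual is positive at $x$ and has zero gradient there, as required.

It remains to derive a contradiction from the assumption that $0\notin\operatorname{conv}\Gamma(x,d)$ for all $(x,d)\in X$. Fix such a pair. By proper separation [12, Theorems 11.1 and 11.3], there is a vector $v$ such that $\langle v,\cdot\rangle$ is nonnegative, and not identically zero, on $\Gamma(x,d)$.

We first show that $v$ is a multiple of $d$. If not, let $e$ be the unit vector along the component of $v$ orthogonal to $d$. For $t\in[0,\rho]$ and $k\ge0$, take

$$A=B=2\sigma I-t\|d\|^{-2}(ed^T-de^T)+k\,ee^T.$$

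This pair is compatible, and $Ad=2\sigma d-te\in V$ does not depend on $k$. Letting $k\to\infty$ in the separation inequality and using $\langle v,e\rangle>0$, we get

$$\langle\nabla_w\mathcal R(x,2\sigma d-te),e\rangle\ge0,\quad\forall t\in[0,\rho].$$

Hence $\mathcal R(x,2\sigma d-\rho e)\le\mathcal R(x,2\sigma d)<c_0$. This contradicts the definition of $c_0$, since $\rho\le\|2\sigma d-\rho e\|\le2\rho$.

It follows that each point of $X$ lies in exactly one of the sets

$$X_\pm:=\{(x,d)\in X:\pm\langle\zeta,d\rangle\ge0\ \text{for all }\zeta\in\Gamma(x,d)\}.$$

Both sets are closed in $X$, because a violation by a fixed pair $(A,B)$ persists at nearby points. By connectedness, $X=X_-$ or $X=X_+$. Fix orthonormal vectors $e,e'$.

Suppose that $X=X_-$. Taking $A=B=2\sigma I$, $x=x^0+te$ and $d=te$, we see that $t\mapsto\mathcal R(x^0+te,2\sigma te)$ has nonpositive derivative for small $t>0$. This is impossible, since the function is positive and tends to $0$ as $t\downarrow0$.

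Suppose that $X=X_+$. Choose $\sigma<\sigma'<\beta<\delta/2$, and put

$$A_\pm=\sigma'I\pm\beta(e'e^T-ee'^T).$$

Both $(A_+,A_-)$ and $(A_-,A_+)$ are compatible. For $w=te$ with small $t>0$, the vectors $d_\pm=A_\mp w/(\sigma'^2+\beta^2)$ satisfy $A_\pm d_\pm=w$. So, for every $x\in U_0$,

$$\langle\nabla_x\mathcal R(x,w),d_\pm\rangle+\langle\nabla_w\mathcal R(x,w),A_\mp d_\pm\rangle\ge0.$$

We have $(A_++A_-)e=2\sigma'e$ and $(A_+^2+A_-^2)e=2(\sigma'^2-\beta^2)e$. Adding the two inequalities therefore gives

$$\sigma'\langle\nabla_x\mathcal R(x,te),e\rangle\ge(\beta^2-\sigma'^2)\langle\nabla_w\mathcal R(x,te),e\rangle$$

for all $x\in U_0$ and all small $t>0$. Since $\beta>\sigma'$, it follows that

$$t\mapsto\mathcal R\big(x^0-\sigma'te,\ (\beta^2-\sigma'^2)te\big)$$

has nonpositive derivative for small $t>0$. This function is also positive and tends to $0$ as $t\downarrow0$, which is again impossible. □

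**Remark 4.3.** If $\delta<2\sigma$ and $\sigma\le\alpha\le2\sigma$, then (1.3) holds. So, for a problem in $\mathcal P(\sigma,\delta)$ with a common solution, every stationary point of (1.2) solves (1.1). Theorem 4.2 shows that, for $n\ge2$, no smooth residual has this property for any $\delta>2\sigma$. In this sense the regularized gap function has the best possible threshold. The theorem does not cover the borderline case $\delta=2\sigma$, or residuals that use derivatives of $f$ or its values at other points.
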